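# Adaptive Incentive Design with Patient and Colluding Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner wants agents with unknown continuous costs to choose a prescribed interior point, and may only post per-unit prices on departures from it. The agents know the game and the planner's algorithm, share a discount factor $\delta$, and may manipulate the planner, threaten one another, and collude. Assuming the planner knows $\delta$ and observes the agents' scalar choices exactly, we determine when it can succeed as $\delta\to1$ with a negligible discounted deficit. Success is required in every approximate subgame perfect equilibrium, after every history, and whichever subset of the agents is strategic. It is possible if and only if no coalition has a nondegenerate lottery, with mean at the target, that all its members weakly prefer to the target. One algorithm, which uses no information about the costs, succeeds whenever a fully informed planner can. For $C^2$ costs that meet the condition with a quadratic margin, its discounted mean square error in every $\varepsilon$-equilibrium is $O(\varepsilon+\log T/T)$, where $T=1/(1-\delta)$. If each cost is also concave in the other agents' choices, a second algorithm attains $O(\varepsilon+\log T/\sqrt T)$ from the initial history, under bounded observation noise and without knowing $\delta$.

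## 1. Introduction

Platforms, utilities and regulators often adjust charges in response to the behavior they observe. When the participants are firms or automated agents that stay for a long time, they can learn the adjustment rule. They may then act today to move tomorrow's charges, and they may coordinate with one another in doing so.

Ratliff and Fiez [1] formulated adaptive incentive design as a problem of adverse selection. A planner knows the response it wants and the payment it intends to make there, but not the agents' costs. They build on the control-theoretic treatment of incentives [2] and seek asymptotic incentive compatibility. Their agents, however, either play a Nash equilibrium of the current round or follow a myopic update rule.

Later work has weakened other assumptions. Vasileiou, Zhang and Zhang [3] remove persistence of excitation and obtain regret $O(\sqrt t\log t)$ with affine incentives, for noisy Nash play in polynomial games with a strong monotonicity property. There are also results for learning agents [4, 5] and for open-loop Nash play in linear-quadratic dynamic games [6].

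Agents who plan against the algorithm raise two difficulties. The first is manipulation. With a single agent whose hidden type determines the desired outcome, regret grows with the agent's patience or its budget for manipulation [7, 8, 9]. For a known target, Karp and Livernois [10] study automatic tax adjustment in open-loop and Markov equilibria. The second difficulty is the folk theorem [11]. Several patient agents can sustain many outcomes by threats, even when the planner posts exactly the right static prices. Known remedies use reports and general transfers [12], or large populations with imperfect monitoring [13].

We ask when prices alone can deliver a known target in *all* equilibria. The incentives are affine and take the prescribed value at the target, as in [3]. They cannot act as fines, since an agent who randomizes around the target pays nothing extra in expectation. We obtain three results.

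1. No rule with a fixed cap on prices works in all games, even among quadratic games whose target is a dominant-strategy equilibrium (Proposition 1).
2. Suppose observations are exact, the discount factor is common and known, and the planner's discounted deficit must be negligible. We characterize the continuous games that can be steered, in the robust sense of Definition 2, and give one algorithm that steers all of them (Theorem 1). It needs no parametric model, excitation or monotonicity. Smoothness and a quadratic margin give logarithmic discounted regret (Theorem 2).
3. Under an additional concavity assumption, a multiplicative price update tolerates bounded noise and an unknown discount factor, at a slower rate (Theorem 3).

The ingredients have a history. Our price updates combine Page's cumulative sum test [14] with betting and exponentiated gradient methods [15, 16]. They enforce a long-run quota, a device familiar from linked decisions [17]. Performance bonds are classical [18], and refundable deposits have recently been used to support cooperation in repeated games [19]. Bounding all equilibria through what each agent can secure is also the approach of [12]. Here the prices themselves collect a bond, which gives each agent a cheap way to commit to the target. An induction on the number of uncommitted agents then removes the threats behind the folk theorem.

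Section 2 states the problem and Section 3 constructs the incentives. Sections 4 and 5 treat exact and noisy observations. Section 6 gives examples and Section 7 concludes. Two proofs are deferred to the appendices.

## 2. Problem Formulation

Agent $i\in\mathcal I=\{1,\dots,n\}$ chooses $x_i$ in a compact interval $X_i$ and has a continuous nominal cost $f_i$ on $X=\prod_jX_j$. The planner has a desired response $x^d$ in the interior of $X$ and desired payments $v^d$. In round $k$ it adds to agent $i$'s cost the incentive
$$\gamma_i^k(x)=v_i^d+\alpha_i^k(x_i-x_i^d).$$
We call $\alpha_i^k$ the *price*. We drop the constant $v_i^d$ and normalize so that
$$x^d=0,\qquad [-r,r]\subset X_i\subset[-1,1],\qquad f_i(0)=0,\qquad |f_i|\le F,$$
where $r>0$. The planner knows $X$, but not $f$ or $F$.

### 2.1 The Repeated Game

The planner commits to a *price rule*, which makes $\alpha^k$ a Borel function of past responses. After prices are posted, the agents see a fresh public signal, uniform on $[0,1]$, and choose $x^k$ simultaneously. A *history* lists all past signals and responses, and $h^0$ is the empty history. A strategy is a Borel map from the history and current signal to a distribution on $X_i$.

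The agents know $f$ and the price rule, and make no side payments. They share a discount factor $\delta$, and we write $T=1/(1-\delta)$.

Some agents may simply comply with the planner. For nonempty $S\subset\mathcal I$, let $\mathcal G_S$ be the game in which the agents in $S$ are strategic and the others always play $0$.

Given a profile $\sigma$ and a history $h$, number the subsequent rounds $t=0,1,\dots$. Define a probability measure $\mu_h$ on $X$ and average payments $\pi_i(h)$ by
$$\mu_h(g)=\frac1T\,\mathbb E_\sigma\Big[\sum_t\delta^tg(x^t)\,\Big|\,h\Big],\qquad \pi_i(h)=\frac1T\,\mathbb E_\sigma\Big[\sum_t\delta^t\alpha_i^tx_i^t\,\Big|\,h\Big].$$
Agent $i$ minimizes $J_i(\sigma|h)=\mu_h(f_i)+\pi_i(h)$. The *tracking error* is $\rho(h)=\mu_h(\|x\|^2)$, and $T\rho(h)$ is the *discounted regret*.

**Definition 1.** A profile $\sigma$ is an *$\varepsilon$-equilibrium* of $\mathcal G_S$ if $J_i(\sigma|h)\le J_i(\sigma_i',\sigma_{-i}|h)+\varepsilon$ for every history $h$, every $i\in S$ and every strategy $\sigma_i'$.

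This is contemporaneous perfect $\varepsilon$-equilibrium [20]. Every subgame perfect equilibrium qualifies with $\varepsilon=0$.

### 2.2 The Planner's Objective

A price rule has *deficit at most $B$* if $\sum_{t<k}\delta^t\langle\alpha^t,x^t\rangle\ge-B$ for every $k$ and every response sequence starting at $h^0$. A family of rules indexed by $\delta$ is *affordable* if $B=o(T)$ as $\delta\to1$ and each rule has bounded prices. The price bound may depend on $\delta$.

**Definition 2.** A family of price rules *steers* the game if both of the following hold.

- (i) For every $S$ and every $\varepsilon>0$, the game $\mathcal G_S$ has an $\varepsilon$-equilibrium for all $\delta$ close enough to $1$.
- (ii) As $(\delta,\varepsilon)\to(1,0)$, we have $\rho(h)+\max_i\pi_i(h)^+\to0$, uniformly over $S$, over $\varepsilon$-equilibria of $\mathcal G_S$, and over histories $h$.

Part (i) keeps the guarantee from being vacuous. Part (ii) is the analogue of global convergence: the planner must recover from any past behavior. For an affordable family, (ii) also gives $\pi_i(h^0)\to0$, so average payments approach $v^d$.

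### 2.3 Blocking Coalitions

Let $\mathcal L_S$ be the set of probability measures on $X$ that have mean $0$ and satisfy $x_j=0$ almost surely for $j\notin S$.

**Definition 3.** A nonempty set $S$ *blocks* the target if some $\nu\in\mathcal L_S$ has $\nu(\|x\|^2)>0$ and $\nu(f_i)\le0$ for all $i\in S$. The target is *unblocked* if no set blocks it. It is *strongly unblocked* if the costs are $C^2$ and there is $c>0$ such that
$$\max_{i\in S}\nu(f_i)\ge c\,\nu(\|x\|^2)\qquad\text{for all nonempty }S\text{ and all }\nu\in\mathcal L_S.$$

This is a strict form of Aumann's strong equilibrium [21], with deviations restricted to those that preserve the mean. By Jensen's inequality, the target is unblocked if, for each $S$, some nonnegative combination of the functions $f_i(\cdot,0_{-S})$, $i\in S$, is strictly convex. Linear terms in the costs play no role, however large they are.

## 3. Incentive Design

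### 3.1 Bounded Prices Do Not Suffice

**Proposition 1.** *For every $\bar\alpha>0$ there is a two-agent quadratic game with the following properties. The target is strongly unblocked and is a dominant-strategy equilibrium of the nominal game. Yet for every $\delta\ge1/2$ and every rule with $|\alpha_i^k|\le\bar\alpha$, some subgame perfect equilibrium has $|x_i^k|=1$ for all $i$ and $k$.*

*Proof.* Let $X_i=[-1,1]$ and $f_i(x)=x_i^2+(5\bar\alpha+2)x_{-i}$. Playing $0$ is dominant, and $\nu(f_i)=\nu(x_i^2)$ whenever $\nu$ has mean zero.

We use one-round punishments in the manner of Abreu [22]. In a normal round both agents play the same fair random sign, read from the signal. After any round containing a deviation, both play $1$ for one round.

A normal round has expected cost $1$, whatever the prices. A punishment round costs at least $4\bar\alpha+3$. A one-shot deviation, in either kind of round, saves at most $1+2\bar\alpha$ and turns the next round from normal into punishment. Later rounds are normal in both cases. Since $\delta(4\bar\alpha+2)\ge1+2\bar\alpha$, the one-shot deviation principle gives the claim. ∎

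With affine incentives, the algorithm of [1] posts minus the estimated marginal cost at the target, using estimates in a compact set. Its price bound is unaffected by a cost term that depends only on $x_{-i}$, so Proposition 1 applies to it.

### 3.2 Prices That Collect a Bond

Assume $T\ge\max\{8,4/r\}$ and set
$$\zeta=T^{-2},\qquad \xi=4/T,\qquad \mathcal E=\{\pm2^{-m}:\ m\in\mathbb N,\ 1\le m\le\log_2T\}.$$
The planner keeps one account per agent, which depends only on that agent's responses.

> **Algorithm 1** (for agent $i$)
>
> The account starts *open*, with $u_\eta=0$ for all $\eta\in\mathcal E$. In each round:
>
> **If the account is open,** its balance is $b_i=\sum_\eta u_\eta$.
> 1. Post $\alpha_i=\sum_\eta\eta\,u_\eta$ and observe $x_i$.
> 2. For each $\eta$, set $u_\eta\leftarrow\delta^{-1}\,[\,u_\eta+\eta(u_\eta+\zeta)x_i\,]^+$.
> 3. If the new balance is at least $T^2$, the account becomes *bonded* with that balance.
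>
> **If the account is bonded** with balance $b_i$:
> 1. Post $\alpha_i=-b_i/4$ and observe $x_i$.
> 2. If $x_i=\xi$, leave the account unchanged.
> 3. Otherwise the agent *forfeits*: the account reopens with all $u_\eta=0$.

Sustained drift in either direction makes an open account grow geometrically, funded by the agent's own payments. A bonded agent who plays $\xi$ receives $(1-\delta)b_i$ per round, a stream with present value $b_i$. The only transfers are the payments $\alpha_ix_i$.

Fix a history $h$ at which agent $i$ has balance $b_i(h)$. Let $\tau_i$ be the first subsequent round in which $i$ forfeits, with $\tau_i=\infty$ if there is none. In a forfeiting round put $\lambda_i^t=b_i^t+\alpha_i^tx_i^t$, and otherwise put $\lambda_i^t=0$. The discounted loss from forfeiture is $\Lambda_i=\sum_t\delta^t\lambda_i^t$. The following lemma is proved in Appendix A.

**Lemma 1.** *Algorithm 1 has bounded prices and deficit at most $2n/T$. Along every response sequence following any history $h$, the following hold.*

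*(a) We have $\Lambda_i\ge\frac34T^2\delta^{\tau_i}$ and*
$$\Lambda_i-b_i(h)-2/T\ \le\ \sum_t\delta^t\alpha_i^tx_i^t\ \le\ \Lambda_i-b_i(h).$$

*(b) For every positive $\eta\in\mathcal E$,*
$$\Big|\sum_t\delta^tx_i^t\Big|\le\eta\sum_t\delta^t(x_i^t)^2+\frac{\log(1+2T^4)}{\eta}+4+T\delta^{\tau_i}.$$
*If the account is bonded at $h$, then also $\sum_t\delta^t|x_i^t|\le4+T\delta^{\tau_i}$.*

*(c) An agent with an open account who keeps playing $r$ is bonded within $L=\lceil\log(1+T^4)/\log(1+r/2)\rceil$ rounds.*

## 4. Convergence with Exact Observations

**Theorem 1.** *In the model of Section 2, for arbitrary continuous costs, the following are equivalent.*

*(a) The target is unblocked.*

*(b) Algorithm 1 steers the game.*

*(c) Some affordable family of price rules, possibly designed with full knowledge of $f$, steers the game.*

**Theorem 2.** *Suppose the target is strongly unblocked. There are $C$ and $T_0$, depending only on $f$ and $X$, such that under Algorithm 1 the following holds for $T\ge T_0$, $\varepsilon\in[0,1]$ and every $S$. Every $\varepsilon$-equilibrium of $\mathcal G_S$ satisfies*
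$$\rho(h)\le C\Big(\varepsilon+\frac{\log T}{T}\Big),\qquad \pi_i(h)\le2\varepsilon$$
*at every history, and $\pi_i(h^0)\ge-2/T^2$. Moreover, $\mathcal G_S$ has a $(C\log T/T)$-equilibrium.*

Thus the discounted regret is $O(\log T)$ in all equilibria with $\varepsilon=O(\log T/T)$.

Below, $C$ denotes a constant that depends only on $f$ and $X$ and may change from line to line. We assume $T\ge8F+8$ and $\varepsilon\le1$, and write $\kappa=\varepsilon+\log T/T$.

### 4.1 Bonds as Commitments

We first show that the other agents cannot pressure anyone into forfeiting.

**Lemma 2.** *In an $\varepsilon$-equilibrium of $\mathcal G_S$, every $i\in S$ and every history $h$ satisfy*
$$\mathbb E[\Lambda_i|h]\le2\varepsilon T,\qquad \mathbb E[\delta^{\tau_i}|h]\le3\varepsilon/T.$$

*Proof.* Let $\sigma_i'$ agree with $\sigma_i$ when the account is open and play $\xi$ when it is bonded. Couple the two plays from $h$ so that they coincide before round $\tau_i$.

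Suppose $\tau_i<\infty$, and let $b$ be the balance at that round. Under $\sigma_i'$, the discounted payments from round $\tau_i$ on equal $-\delta^{\tau_i}b$. Under $\sigma_i$ they are at least $\Lambda_i-\delta^{\tau_i}(b+2/T)$, by Lemma 1(a). The nominal costs differ by at most $2FT\delta^{\tau_i}$. Hence
$$\varepsilon T\ge\mathbb E\big[\Lambda_i-\delta^{\tau_i}(2FT+2/T)\,\big|\,h\big].$$
Since $2FT+2/T\le\frac38T^2$ and $\Lambda_i\ge\frac34T^2\delta^{\tau_i}$, the right side is at least $\frac12\mathbb E[\Lambda_i|h]$. Both bounds follow. ∎

Let $O(h)$ be the set of agents in $S$ whose accounts are open at $h$. Each of them can move play to a history with fewer open accounts, which limits how badly it can be treated.

**Lemma 3.** *In an $\varepsilon$-equilibrium, let $i\in O(h)$ and put $\chi=\sup\{\mu_{h'}(f_i)^+:|O(h')|<|O(h)|\}$. Then $\mu_h(f_i)\le\chi+C\kappa$.*

*Proof.* Let $i$ play $r$ until it is bonded and then return to $\sigma_i$. The first phase takes a deterministic number of rounds, at most $L$, and ends at a random history $h'$.

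Lemma 2 holds at every history, including those reached by this deviation. Moves are simultaneous, so in each of these rounds a given bonded agent forfeits with conditional probability at most $3\varepsilon/T$. Therefore $O(h')\subset O(h)\setminus\{i\}$ except with probability at most $3nL\varepsilon/T$.

Agent $i$ does not forfeit before $h'$. By Lemma 2 at $h'$, the deviation has $\mathbb E\Lambda_i\le2\varepsilon T$. Lemma 1(a) then bounds its cost by
$$\frac{FL}{T}+\chi+\frac{3nFL\varepsilon}{T}+2\varepsilon-\frac{b_i(h)}T.$$
The same lemma gives $J_i(\sigma|h)\ge\mu_h(f_i)-b_i(h)/T-2/T^2$. The balance cancels in the equilibrium inequality, and $L\le C\log T$. ∎

For $O\subset\mathcal I$ and $s>0$, call a probability measure $\mu$ on $X$ *$(O,s)$-centered* if
$$\mu(|x_j|)\le s\quad(j\notin O),\qquad |\mu(x_j)|\le\eta\,\mu(\|x\|^2)+s/\eta\quad(j\in O,\ 0<\eta\in\mathcal E).$$
By Lemmas 1(b) and 2, in every $\varepsilon$-equilibrium,
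$$\mu_h\ \text{is}\ (O(h),C\kappa)\text{-centered}.\tag{1}$$

**Lemma 4.** *Let $O$ be nonempty.*

*(a) Every weak limit of $(O,s)$-centered measures, as $s\to0$ and $T\to\infty$, lies in $\mathcal L_O$.*

*(b) If the target is strongly unblocked and $T$ is large enough, every $(O,s)$-centered $\mu$ satisfies $\max_{i\in O}\mu(f_i)\ge\frac c2\mu(\|x\|^2)-Cs$.*

*Proof.* For (a), a limit $\nu$ has $\nu(|x_j|)=0$ for $j\notin O$. For $j\in O$ it has $|\nu(x_j)|\le n2^{-m}$ for every $m$.

For (b), first let $\mu$ be any probability measure with $x_j=0$ almost surely for $j\notin O$, and put $\beta=\max_j|\mu(x_j)|$. If $\beta>0$, mix $\mu$ with a point mass at $-r\mu(x)/\beta$, using weights proportional to $r$ and $\beta$. The mixture lies in $\mathcal L_O$, so Definition 3 yields
$$\max_{i\in O}\mu(f_i)\ge c\,\mu(\|x\|^2)-F\beta/r.\tag{2}$$
This also holds if $\beta=0$.

Now let $\mu$ be $(O,s)$-centered. Setting the coordinates outside $O$ to zero changes $\mu(f_i)$ and $\mu(\|x\|^2)$ by at most $Cs$. Apply (2) and bound $\beta$ using a fixed $\eta=2^{-m}$ with $F\eta/r\le c/2$. This $\eta$ belongs to $\mathcal E$ for large $T$. ∎

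### 4.2 Sufficiency and the Rate

*Proof of (a)⇒(b) in Theorem 1, and of Theorem 2.* The payment bounds follow from Lemmas 1(a) and 2, for any continuous costs.

**Tracking.** Let $\rho_m$ be the supremum of $\rho(h)$ over all $S$, all $\varepsilon$-equilibria of $\mathcal G_S$, and all histories with $|O(h)|\le m$. By (1), $\rho_0\le C\kappa$. We show by induction that $\rho_m\to0$ as $(\delta,\varepsilon)\to(1,0)$.

Suppose $\rho_{m-1}\to0$. Each $f_i$ is continuous and vanishes at $0$, so the quantity $\chi$ of Lemma 3 tends to zero, uniformly over histories with $|O(h)|=m$.

If $\rho_m\not\to0$, choose a sequence of equilibria and histories along which $\rho(h)$ stays bounded away from zero. Pass to a subsequence on which $O(h)$ is a fixed set $O$ of size $m$ and $\mu_h$ converges weakly to some $\nu$. By (1) and Lemma 4(a), $\nu\in\mathcal L_O$. By Lemma 3, $\nu(f_i)\le0$ for all $i\in O$. Since $\nu(\|x\|^2)>0$, the set $O$ blocks the target, a contradiction. The case $m=n$ proves Definition 2(ii).

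Now suppose the target is strongly unblocked. Taylor's theorem gives $|f_i(x)-\langle\nabla f_i(0),x\rangle|\le C\|x\|^2$. Together with (1) at $\eta=1/2$, this gives $\chi\le C(\rho_{m-1}+\kappa)$. Lemmas 3 and 4(b) then imply
$$\rho_m\le C(\rho_{m-1}+\kappa).$$
After $n$ steps we obtain $\rho_n\le C\kappa$.

**Existence.** Let each strategic agent play $r$ when its account is open and $\xi$ when it is bonded. From any history, all of them play $\xi$ after at most $L$ rounds. Agent $i$'s cost is therefore at most
$$\frac{FL}T+\max_{\|x\|_\infty\le\xi}|f_i(x)|-\frac{b_i(h)}T.$$
It is also at most $F-b_i(h)/T$. A deviation by $i$ that induces the measure $\mu$ costs at least
$$\mu(f_i)+\frac{\mathbb E\Lambda_i}{T}-\frac{b_i(h)}T-\frac2{T^2}.$$
It can be profitable only if $\mathbb E\Lambda_i\le(2F+1)T$, in which case $\mathbb E\delta^{\tau_i}\le C/T$. The other agents do not react to it, so Lemma 1(b) shows that $\mu$ is $(\{i\},C\log T/T)$-centered.

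Since $\{i\}$ does not block, Lemma 4(a) and compactness give $\mu(f_i)\ge-o(1)$, uniformly over such deviations and over histories. This proves Definition 2(i). In the strongly unblocked case, Lemma 4(b) gives $\mu(f_i)\ge-C\log T/T$, and $|f_i(x)|\le C/T$ for $\|x\|_\infty\le\xi$. The gain is then at most $C\log T/T$. ∎

### 4.3 Necessity

The implication (b)⇒(c) follows from Lemma 1. For the last implication, we show that the planner's own success supplies the threat that holds a blocking coalition together.

*Proof of (c)⇒(a) in Theorem 1.* Suppose an affordable family steers the game and $S$ blocks with the lottery $\nu$. Choose $\varepsilon_\delta\to0$ and $\varepsilon_\delta$-equilibria $\sigma^\delta$ of $\mathcal G_S$. All $o(1)$ terms below are uniform over histories as $\delta\to1$.

At a history $h$ of length $k$, define the planner's funds by
$$A(h)=\delta^{-k}\Big(B+\sum_{t<k}\delta^t\langle\alpha^t,x^t\rangle\Big)\ge0.$$
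The agents in $S$ could play $x_i=-r\,\mathrm{sign}(\alpha_i)$, so the prices at $h$ satisfy $\sum_{i\in S}|\alpha_i|\le A(h)/r$. Every immediate successor $h'$ therefore has $\delta A(h')\le(1+1/r)A(h)$.

The deficit bound also gives $\sum_i\pi_i(h)\ge-A(h)/T$. Under $\sigma^\delta$, Definition 2(ii) gives $|\mu_h(f_i)|=o(1)$ and $\pi_j(h)\le o(1)$ for all $j$. Consequently,
$$-A(h)/T-o(1)\le J_i(\sigma^\delta|h)\le o(1).\tag{3}$$

Put $K=\sqrt{(B+1)T}$, so that $B/K\to0$ and $K/T\to0$. Use each round's signal to draw a point from $\nu$. Call a history *collusive* if every past response equalled that round's draw, and $A\le K$ at the history and all its predecessors. Let $\sigma$ prescribe the draw at collusive histories and agree with $\sigma^\delta$ elsewhere.

We claim that $\sigma$ is an $o(1)$-equilibrium. This is clear at non-collusive histories, whose successors are also non-collusive. Prices are posted before the signal, so a collusive round has conditional expected cost $\nu(f_i)+\alpha_i\nu(x_i)\le0$ for $i\in S$. With (3), this gives $J_i(\sigma|h)\le o(1)$ at every history.

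Starting from a collusive history, couple an arbitrary deviation by $i$ with obedient play. Stop when the history becomes non-collusive or $i$ first departs from the draw. In the first case the remaining gain is at most $\varepsilon_\delta$. In the second case, obedience costs at most $(F+K/r)/T+o(1)$ from that round on. By (3) and the equilibrium property of $\sigma^\delta$, the deviation costs at least
$$-\frac{F+K/r}{T}-\frac{(1+1/r)K}{T}-o(1)-\varepsilon_\delta.$$
The gain is $o(1)$ in both cases, which proves the claim.

Finally, run $\sigma$ from $h^0$, which is collusive for large $T$. The process $\delta^kA(h^k)$, stopped when collusion ends, is a nonnegative martingale starting at $B$. Since $\delta^k\ge1/4$ for $k\le T$, the maximal inequality shows that collusion ends by round $T$ with probability at most $4B/K$. Hence
$$\rho(h^0)\ge(1-4B/K)(1-e^{-1})\,\nu(\|x\|^2).$$
This does not tend to zero, contradicting Definition 2(ii). ∎

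### 4.4 Nash Play

The same algorithm handles agents who ignore the future. Write $\omega=(D_1f_1,\dots,D_nf_n)$.

**Corollary 1.** *Suppose the costs are $C^1$ and $\langle\omega(x)-\omega(0),x\rangle\ge c\|x\|^2$ on $X$ for some $c>0$. If each $x^k$ is a Nash equilibrium of the round-$k$ incentivized game, Algorithm 1 gives $\sum_k\delta^k\|x^k\|^2=O(\log T)$.*

*Proof.* Call the sum $R$. The first-order conditions give $\langle\omega(x^k)+\alpha^k,x^k\rangle\le0$. Summing and using Lemma 1,
$$cR\le\|\omega(0)\|_\infty\Big(\eta R+\frac{C\log T}\eta+\frac4{3T}\sum_i\Lambda_i\Big)-\sum_i\Lambda_i+\frac{2n}T.$$
Fix $\eta=2^{-m}$ with $\eta\|\omega(0)\|_\infty\le c/2$. For large $T$ the terms involving $\Lambda_i$ have a nonpositive sum. ∎

## 5. Convergence with Noisy Observations

Algorithm 1 needs exact observations and the value of $\delta$. Both requirements can be dropped if an agent at the target is not harmed by mean-preserving fluctuations of the others. Such concavity also appears in the socially concave games of [23].

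Suppose the planner observes only $y_i^k=x_i^k+w_i^k$ and charges $\alpha_i^ky_i^k$. The vectors $w^k$ are i.i.d. with mean zero and $|w_i^k|\le1$. Each is drawn after the responses, independently of everything before it. The agents' histories record both $x$ and $y$, and all agents are strategic.

> **Algorithm 2** (for agent $i$)
>
> Let $\eta_k=1/(2\sqrt{k+4})$ and $u_+^0=u_-^0=1$. In round $k$, post $\alpha_i^k=\eta_k(u_+^k-u_-^k)$ and update
> $$u_\pm^{k+1}=u_\pm^k(1\pm\eta_ky_i^k).$$

The balance $b_i^k=u_+^k+u_-^k$ is positive and satisfies $b_i^{k+1}-b_i^k=\alpha_i^ky_i^k$. The planner's cumulative undiscounted loss therefore never exceeds $2$ per agent.

Prices grow at most like $e^{O(\sqrt k)}$, so discounted costs are continuous functions of the play. Harris, Reny and Robson [24] show that a game with observed past moves, compact action sets, weakly continuous chance moves and continuous payoffs has a subgame perfect equilibrium once public signals are available. Exact equilibria therefore exist under Algorithm 2.

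**Theorem 3.** *Suppose the target is strongly unblocked and each map $x_{-i}\mapsto f_i(0,x_{-i})$ is concave. There is $C$, depending only on $f$ and $X$, such that for all $T\ge2$ and $\varepsilon\in[0,1]$, every $\varepsilon$-equilibrium under Algorithm 2 satisfies*
$$\rho(h^0)+\max_i|\pi_i(h^0)|\le C\Big(\varepsilon+\frac{\log T}{\sqrt T}\Big).$$

The proof is in Appendix B. Its main step shows that a rational agent keeps its average response near the target even while punishing another agent who deviates forever.

## 6. Examples

### 6.1 Quadratic Games

For quadratic costs the characterization reduces to linear matrix inequalities. Let $H_i^S$ be the principal submatrix of the Hessian of $f_i$ indexed by $S$.

**Proposition 2.** *For quadratic costs, the target is unblocked if and only if, for each nonempty $S$, some convex combination of $\{H_i^S\}_{i\in S}$ is positive definite. In that case it is strongly unblocked.*

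*Proof.* If $\nu\in\mathcal L_S$ has covariance $\Sigma$, then $\nu(f_i)=\frac12\langle H_i^S,\Sigma\rangle$ and $\nu(\|x\|^2)=\operatorname{tr}\Sigma$. Because the target is interior, every positive semidefinite matrix is a positive multiple of such a covariance. So $S$ fails to block exactly when
$$c_S=\min_{\Sigma\succeq0,\ \operatorname{tr}\Sigma=1}\ \max_{i\in S}\langle H_i^S,\Sigma\rangle>0.$$
By the minimax theorem, $c_S$ is the largest value of the smallest eigenvalue over convex combinations of the $H_i^S$. If all $c_S$ are positive, take $c=\frac12\min_Sc_S$. ∎

Thus a quadratic game either has the logarithmic regret of Theorem 2 or cannot be steered by any affordable planner.

### 6.2 Bertrand Competition

Take the duopoly of [1] with fixed demand intercepts $a_i$. Firm $i$ has revenue $x_i(\theta_{i1}x_1+\theta_{i2}x_2+a_i)$, where $\theta_{ii}<0$. Neither firm blocks alone. The pair blocks exactly when some nonzero covariance satisfies
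$$|\theta_{11}|\Sigma_{11}\le\theta_{12}\Sigma_{12},\qquad |\theta_{22}|\Sigma_{22}\le\theta_{21}\Sigma_{12}.$$
These inequalities force $\Sigma_{12}\ne0$. Multiplying them and using $\Sigma_{12}^2\le\Sigma_{11}\Sigma_{22}$ gives $\theta_{12}\theta_{21}\ge\theta_{11}\theta_{22}$. Conversely, under that inequality a symmetric lottery along $(\theta_{12},|\theta_{11}|)$ blocks. An interior target can therefore be steered exactly when
$$\theta_{12}\theta_{21}<\theta_{11}\theta_{22}.$$

Stability of continuous-time gradient play requires only $\theta_{12}\theta_{21}<4\theta_{11}\theta_{22}$. Between these thresholds, constant prices stabilize the target for gradient-playing firms, but no affordable planner can steer patient ones.

The linear example in [1] has $\theta_{12}\theta_{21}=-0.15$ and $\theta_{11}\theta_{22}=1.2$. Revenues are affine in the rival's choice, so Theorems 2 and 3 both apply.

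### 6.3 An Unstable Target

On $[-1,1]^2$ let $f_i(x)=(x_i-2x_{-i})^2+x_{-i}^2$. The only constant prices that make $0$ a Nash equilibrium are zero. At those prices $0$ is unstable under gradient play, and $\pm(1,1)$ are also equilibria. Both Hessians are positive definite, however, so Algorithm 1 steers patient agents to $0$ at the rate of Theorem 2.

## 7. Conclusion

With exact observations and a known common discount factor, affordable affine incentives steer patient agents exactly when no coalition blocks the target by a mean-preserving lottery. Knowledge of the costs does not enlarge the set of games that can be steered.

The results have limits. Algorithm 1 holds balances of order $T^2$, so only the net discounted payments are small. We prove that it has approximate equilibria, but not that it has exact ones. The constant in Theorem 2 may be exponential in $n$, and we do not claim that either rate is optimal. The necessity proof uses the robustness requirements of Definition 2. A characterization under noisy observations, without the concavity assumption of Theorem 3, remains open.

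## Appendix A. Proof of Lemma 1

We omit the index $i$.

*Part (a), the price bound and the deficit.* In an open round $u_\eta(1+\eta x)\ge0$, so taking the positive part in the update adds at most $|\eta|\zeta$. Since $\sum_\eta\eta=0$ and $\sum_\eta|\eta|\le2$,
$$\delta b^{t+1}=b^t+\alpha^tx^t+s^t,\qquad 0\le s^t\le2\zeta.$$
In such a round $b^t<T^2$ and $|\alpha^t|\le b^t/2$. Hence $b^{t+1}\le\frac87(\frac32T^2+2\zeta)\le2T^2$. Balances, and therefore prices, are bounded.

Put $s^t=0$ in bonded rounds. If the agent plays $\xi$, then $\alpha^tx^t=-(1-\delta)b^t$ and $b^{t+1}=b^t$. If it forfeits, then $b^{t+1}=0$ and $\lambda^t\ge\frac34b^t\ge\frac34T^2$, which gives the lower bound on $\Lambda$. In every round, therefore,
$$\alpha^tx^t=\delta b^{t+1}-b^t-s^t+\lambda^t.$$
Multiply by $\delta^t$ and sum, using $\sum_t\delta^ts^t\le2/T$. The infinite sum gives (a). The finite sums from $h^0$, where the balance is zero, give the deficit bound.

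*Part (b).* Let $N\in\{0,1,\dots,\infty\}$ be the number of rounds after $h$ before the account is first bonded. For $t<N$ and $\eta\in\mathcal E$,
$$u_\eta^{t+1}+\zeta\ge(u_\eta^t+\zeta)(1+\eta x^t).\tag{4}$$
We have $0\le u_\eta^t\le2T^2$, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. So for every finite $k\le N$,
$$\sum_{t<k}\big(\eta x^t-\eta^2(x^t)^2\big)\le\log(1+2T^4).$$
The discounted sum over $t<N$ is a convex combination of these partial sums, so it obeys the same bound. Using both signs of $\eta$ bounds $|\sum_{t<N}\delta^tx^t|$ by the first two terms in (b).

From round $N$ until it forfeits, the agent plays $\xi$. Hence $\sum_{t\ge N}\delta^t|x^t|\le4+T\delta^\tau$. This proves both assertions.

*Part (c).* Apply (4) with $\eta=1/2$ and $x^t=r$. If the account were still open after $L$ rounds, we would have $T^2+\zeta>u_{1/2}^L+\zeta\ge\zeta(1+r/2)^L\ge T^2+\zeta$, a contradiction. ∎

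## Appendix B. Proof of Theorem 3

Let $\sigma$ be an $\varepsilon$-equilibrium. In Steps 1 and 2 we fix an agent $j$ and omit its index from $u$, $b$ and $y$.

**Step 1: the balance stays moderate, whatever the others do.** The discounted payments from round $k$ on equal $Y^k-b^k$, where
$$Y^k=(1-\delta)\sum_{t\ge0}\delta^tb^{k+t+1}.$$
Let $V_k(u)$ be the least value of $\mathbb E Y^k$ that $j$ can achieve from state $u=(u_+,u_-)$ in round $k$. This is a single-agent control problem with compact actions, continuous data and costs of subexponential growth. By dynamic programming, $V_k$ is continuous and is attained by a Borel policy that uses only the round and the state. Playing $0$ makes the balance a martingale, so $0\le V_k(u)\le u_++u_-$.

At any history $h$ of length $k$, comparing $\sigma_j$ with that policy gives $\mathbb E_\sigma[Y^k|h]\le V_k(u^k)+(2F+1)T$. Also $Y^k=(1-\delta)b^{k+1}+\delta Y^{k+1}$, and the conditional mean of $Y^{k+1}$ at the next history is at least $V_{k+1}(u^{k+1})$. Therefore
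$$\mathbb E\big[(1-\delta)b^{k+1}+\delta V_{k+1}(u^{k+1})\,\big|\,h\big]\le V_k(u^k)+(2F+1)T.\tag{5}$$

The left side depends only on $j$'s current response and its noise. Thus (5) holds under *every* profile in which $j$ uses $\sigma_j$. Under any such profile, multiplying by $\delta^k$ and summing gives
$$(1-\delta)\sum_k\delta^k\,\mathbb Eb^{k+1}\le2+(2F+1)T^2.$$
In particular, $\mathbb Eb^{k+1}\le CT^3\delta^{-k}$.

**Step 2: the mean response is small.** Put $Z_k=\sum_{t<k}\eta_ty^t$. Since $(\eta_ty^t)^2\le1/(t+4)$, we have $\log u_\pm^{k+1}\ge\pm Z_{k+1}-\log(k+4)$. Jensen's inequality and $\log(1/\delta)\le2/T$ give
$$\mathbb E|Z_{k+1}|\le\log\mathbb Eb^{k+1}+\log(k+4)\le C(\log T+k/T).$$
Let $p_k=\delta^k/\eta_k$. Then
$$|p_k-p_{k+1}|\le\delta^k\Big(\frac{2\sqrt{k+4}}T+\frac1{\sqrt{k+4}}\Big).$$
For $q\in\{-\frac12,\frac12,\frac32\}$ we have $\sum_k\delta^k(k+4)^q\le CT^{q+1}$. Since the noise has mean zero, summation by parts yields
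$$\Big|\sum_k\delta^k\,\mathbb Ex_j^k\Big|=\Big|\sum_k(p_k-p_{k+1})\,\mathbb EZ_{k+1}\Big|\le C\sqrt T\log T.\tag{6}$$
This too holds whenever $j$ uses $\sigma_j$, regardless of the others' strategies.

**Step 3: each agent can nearly secure its cost at the target.** Put $\kappa'=\varepsilon+\log T/\sqrt T$. Let agent $i$ deviate by playing $0$ forever, so that its expected payments vanish. Concavity gives $f_i(0,x_{-i})\le\langle D_{-i}f_i(0),x_{-i}\rangle$. Applying (6) to each other agent shows that the deviation costs at most $C\log T/\sqrt T$. Hence
$$\mu_{h^0}(f_i)+\pi_i(h^0)\le C\kappa'.\tag{7}$$

Since $Y^0\ge0$, we have $\pi_i(h^0)\ge-2/T$. Thus $\mu_{h^0}(f_i)\le C\kappa'$ for every $i$. Inequality (6), now under $\sigma$ itself, gives $\max_j|\mu_{h^0}(x_j)|\le C\kappa'$. Inequality (2) with $O=\mathcal I$ then gives $\rho(h^0)\le C\kappa'$. Finally, Taylor's theorem gives $|\mu_{h^0}(f_i)|\le C\kappa'$, and (7) bounds $\pi_i(h^0)$ from above. ∎
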